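# ONE CORRECTED INERTIAL ALGORITHM FOR CONVEX MINIMIZATION AND FOR MONOTONE INCLUSIONS WITH BOUNDED DOMAIN: THE OPTIMAL FIXED-STEP TRADE-OFF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm CRIPGA of Weng-Law and Maingé minimizes a structured convex function at the rate $o(n^{-2})$ with a correction coefficient that stays away from 1. The related methods for monotone inclusions use a coefficient that tends to 1. We ask whether one choice of coefficients can serve both problems. Let $0<p\le 1$. With unit relaxation and a suitable correction coefficient at distance of order $n^{-p}$ from 1, CRIPGA has function values $O(n^{p-2})$ on minimization problems. We show that its last-iterate residual is $O(n^{-p/2})$ on inclusions with bounded domain, and that this exponent is exact for $p<1$. One additional averaged term improves the residual to $O(n^{-p})$ and keeps the rate of the values. This trade-off is optimal: no fixed-step method whose iterates have worst-case residuals $O(n^{-p})$ on bounded domains has worst-case values $o(n^{p-2})$. Both algorithms can also be tuned to come within any divergent factor of $n^{-2}$ while converging on all solvable finite-dimensional affine inclusions. In contrast, every fixed-step method with worst-case values $O(n^{-2})$ is unbounded on some planar rotation.

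**Keywords.** Composite minimization; Correction term; Inertial algorithm; Lower bound; Monotone inclusion.

**2020 Mathematics Subject Classification.** 90C25, 47H05, 65K15, 41A17.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the structured inclusion

$$\text{find } x\in H \text{ such that } 0\in Ax+Bx, \tag{1.1}$$

under the standing assumptions

$$A:H\to2^H \text{ is maximally monotone},\qquad B:H\to H \text{ is } L^{-1}\text{-cocoercive}, \tag{1.2}$$

$$S:=(A+B)^{-1}(0)\neq\emptyset,\qquad 0<\mu\le L^{-1}. \tag{1.3}$$

Our algorithms access the problem only through the forward-backward operator $T:=(I+\mu A)^{-1}(I-\mu B)$, which is nonexpansive with fixed point set $S$. We speak of the *minimization case* when $A=\partial g$ and $B=\nabla f$, where $g$ is proper, convex and lower semi-continuous, and $f$ is convex with $L$-Lipschitz gradient. Then $S=\operatorname{argmin}\Theta$, where $\Theta:=f+g$.

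For the minimization case, Weng-Law and Maingé [19] introduced the Corrected and Relaxed Inertial Proximal Gradient Algorithm (CRIPGA). With relaxation factor 1, it reads

$$z_n=x_n+\theta_n(x_n-x_{n-1})+\eta_n(z_{n-1}-x_n),\qquad x_{n+1}=Tz_n,\qquad \theta_n=\frac{\nu_n}{e_*+\nu_{n+1}}. \tag{1.4}$$

They prove that $\Theta(x_n)-\min\Theta=o(n^{-2})$ under conditions that include $\eta_n\to\varepsilon<1$. They also point out [19, Remark 1.2] that a similar correction term is used for the general inclusion (1.1), but with $\eta_n\to1$ (see [15]). This suggests the following question.

*Can one sequence of coefficients accelerate the minimization case and still solve (1.1) when the operators are not subdifferentials? If so, how much speed on one problem must be given up for a given speed on the other?*

We answer it by means of the following scheme.

**General form of the algorithm:**

▷ **Initialization:** take $z_{-1}\in H$ and set $x_0=y_0=v_0=Tz_{-1}$.

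▷ **Updates:** for $n\ge0$, compute

$$z_n=x_n+\beta_n(y_n-x_n)+\tau_n(v_n-x_n), \tag{1.5}$$

$$x_{n+1}=Tz_n, \tag{1.6}$$

$$y_{n+1}=(1-\kappa_n)y_n+\kappa_nx_n,\qquad v_{n+1}=v_n-\alpha_n(z_n-x_{n+1}). \tag{1.7}$$

The coefficients are determined by a number $b\in\{0,2\}$ and a sequence $(\gamma_n)$:

$$t_n=4+\frac n5,\qquad \tau_n=\frac1{t_n},\qquad \alpha_n=t_n\gamma_n,\qquad \beta_n=b\gamma_n,\qquad \kappa_n=\beta_n+\frac{\tau_n}2. \tag{1.8}$$

We always assume that

$$\textbf{(CP)}\qquad \gamma_0=\tfrac14,\qquad (\gamma_n)\text{ is non-increasing},\qquad (\alpha_n)\text{ is non-decreasing}.$$

**Remark 1.1.** For $b=0$, the scheme is CRIPGA (1.4), with $1-\eta_n$ of the order of $\gamma_n$ (Proposition 2.1). For $b=2$, it contains an additional pull towards the running average $y_n$, and we call it *anchored CRIPGA*. Condition (CP) covers the range from a constant $\gamma_n$, as in [19], to $\gamma_n$ of order $1/n$, as in the methods for inclusions.

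Our uniform bounds are as follows (Theorem 5.1).

| | $\Theta(x_n)-\min\Theta$, minimization case | $\Vert z_n-Tz_n\Vert$, bounded $\operatorname{dom}A$ |
|---|---|---|
| CRIPGA | $O\big(1/(n^2\gamma_n)\big)$ | $O(\sqrt{\gamma_n})$ |
| Anchored CRIPGA | $O\big(1/(n^2\gamma_n)\big)$ | $O(\gamma_n)$ |

When $\gamma_n\to0$, however slowly, both methods also converge on strongly monotone problems and on finite-dimensional affine problems.

The product of the two rates in the last row is $n^{-2}$. Theorem 6.1 shows that, for $\gamma_n\to0$, this is optimal among fixed-step methods. It also shows that such a method cannot have worst-case values $O(n^{-2})$ and stay bounded on every planar rotation. Nor can it improve on $1/n$ and stay bounded on every inclusion, so some restriction on (1.1), such as a bounded domain, is necessary.

Section 2 relates the scheme to earlier work. Section 3 contains the Lyapunov analysis of the minimization case, and Section 4 the estimates for inclusions. The convergence results are stated in Section 5, and their optimality is proved in Section 6.

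**Remark 1.2.** We write $\xi_n=z_n-x_{n+1}$, $d_n=x_{n+1}-x_n$, $\alpha_{-1}=1$ and $\lambda_n=\alpha_{n-1}/\alpha_n$. Condition (CP) gives $\alpha_n\ge1$ and

$$\tau_n\le\gamma_n\lambda_n\le\gamma_n\le\tfrac14,\qquad 1\le\frac{\gamma_n}{\gamma_{n+1}}\le\frac{\tau_n}{\tau_{n+1}}=1+\frac{\tau_n}5,\qquad 1-\frac{\tau_n}5\le\lambda_n\le1. \tag{1.9}$$

The vector $(I-\mu B)z-(I-\mu B)Tz$ belongs to $\mu(A+B)Tz$, and $I-\mu B$ is nonexpansive. Hence

$$\mu\operatorname{dist}\big(0,(A+B)Tz\big)\le\|z-Tz\|\qquad(z\in H). \tag{1.10}$$

## 2. Connections with Earlier Work and with CRIPGA

### 2.1. Existing algorithms

In the minimization case, FISTA [3] has the rate $O(n^{-2})$. Kim and Fessler [10, Section 3.2] generalized it to a family of the form (1.4), with intermediate rates. For $b=0$, our bound on the function values is essentially theirs. Intermediate rates were also used by Devolder, Glineur and Nesterov [7] to limit the accumulation of oracle errors. These works concern minimization only.

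For (1.1), the residual rate $O(n^{-1})$ is attained by Halpern's iteration [13, 18] and by Kim's method [9], and it is optimal [16]. Corrected inertial methods give $o(n^{-1})$ and weak convergence [5, 15]. These results need no bounded domain. By Theorem 6.1(iv), a fixed-step method with such generality cannot accelerate the worst-case function values.

Attouch and Peypouquet [1] gave a regularized inertial proximal algorithm that converges for all maximally monotone operators with a zero and has fast function values for subdifferentials. It uses resolvents whose index grows like $n^2$, whereas here the operator $T$ is fixed. To our knowledge, the trade-off for a fixed $T$ has not been determined before.

Several of our tools have known sources.

- The scaling of the anchored method is suggested by accelerated proximal point iterations with inner loops, as in Catalyst [14]. One would make $n\gamma$ outer steps of index $1/\gamma$, each costing about $1/\gamma$ evaluations of $T$.
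- Bounding the residual through successive differences follows Sabach and Shtern [18].
- Comparing the energies at two minimizers to obtain weak convergence follows [6, 8].
- The study of linear monotone problems through complex polynomials is standard (see [2]). Lemma 6.4 is in the spirit of the Markov-type inequalities of Borwein and Erdélyi [4], and the proof of Theorem 6.1(iii) includes a case of Leja's polynomial lemma [12].

### 2.2. The case $b=0$

**Proposition 2.1.** *If $b=0$, the sequences generated by (1.5)–(1.8) satisfy (1.4) for $n\ge1$, with $e_*=5$, $\nu_n=n+14$ and*

$$\theta_n=1-\tfrac65\tau_n,\qquad \eta_n=1-\big(\alpha_{n-1}+\tfrac15\big)\tau_n=\frac{n+19}{n+20}\,(1-\gamma_{n-1}). \tag{2.1}$$

*Proof.* By (1.5), $v_n-x_n=t_n(z_n-x_n)=t_n(\xi_n+d_n)$. Hence (1.7) gives

$$t_n(z_n-x_n)=t_{n-1}(\xi_{n-1}+d_{n-1})-\alpha_{n-1}\xi_{n-1}-d_{n-1}.$$

Divide by $t_n$ and use $t_{n-1}=t_n-\frac15$. □

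## 3. A Lyapunov Analysis in the Minimization Case

### 3.1. The energy inequality

Set $\Phi=\mu(\Theta-\min\Theta)$ and $\Psi_n=\Phi(x_n)+\Phi(y_n)$. This quantity is finite, since $y_n$ is a convex combination of $x_0,\dots,x_n$. For $q\in S$, define

$$E_n(q)=\gamma_nt_n\big(t_n-\tfrac12\big)\Psi_n+\tfrac12\|v_n-q\|^2.$$

**Lemma 3.1.** *In the minimization case, $E_0(q)\le\frac72\|z_{-1}-q\|^2$ and, for $n\ge0$,*

$$E_{n+1}(q)\le\gamma_nt_n^2\Psi_{n+1}+\tfrac12\|v_{n+1}-q\|^2\le E_n(q)-\tfrac38\gamma_nt_n^2\|\xi_n\|^2. \tag{3.1}$$

*Proof.* Since $\mu L\le1$, the proximal gradient inequality ([3, Lemma 2.3], [19, Proposition 3.8]) gives

$$\Phi(Tz)\le\Phi(x)+\langle z-Tz,z-x\rangle-\tfrac12\|z-Tz\|^2\qquad(x,z\in H). \tag{3.2}$$

With $(z,x)=(z_{-1},q)$, this reads $2\Phi(x_0)\le\|z_{-1}-q\|^2-\|x_0-q\|^2$. As $E_0(q)=7\Phi(x_0)+\frac12\|x_0-q\|^2$, the first claim follows.

Now take $z=z_n$ and $x=x_n,\ y_n,\ q$ in (3.2), and add the three inequalities with the nonnegative weights $1-\beta_n-\tau_n$, $\beta_n$, $\tau_n$. By (1.5),

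$$\Phi(x_{n+1})\le(1-\beta_n-\tau_n)\Phi(x_n)+\beta_n\Phi(y_n)+\tau_n\langle\xi_n,v_n-q\rangle-\tfrac12\|\xi_n\|^2.$$

Convexity gives $\Phi(y_{n+1})\le(1-\kappa_n)\Phi(y_n)+\kappa_n\Phi(x_n)$. Since $\kappa_n=\beta_n+\tau_n/2$, the sum of these two inequalities is

$$\Psi_{n+1}\le\big(1-\tfrac{\tau_n}2\big)\Psi_n+\tau_n\langle\xi_n,v_n-q\rangle-\tfrac12\|\xi_n\|^2.$$

Multiply by $\gamma_nt_n^2$ and use

$$\alpha_n\langle\xi_n,v_n-q\rangle=\tfrac12\|v_n-q\|^2-\tfrac12\|v_{n+1}-q\|^2+\tfrac12\gamma_n^2t_n^2\|\xi_n\|^2.$$

As $\gamma_n\le\frac14$, we obtain the second inequality in (3.1). The first one follows from $\gamma_{n+1}\le\gamma_n$ and $t_{n+1}(t_{n+1}-\frac12)=(t_n+\frac15)(t_n-\frac3{10})\le t_n^2$. □

### 3.2. Passing from $(v_n)$ to $(x_n)$

**Proposition 3.2.** *For every seminorm $|\cdot|$ on $H$ and every $c\in H$,*

$$\limsup_n|x_n-c|\le11\limsup_n|v_n-c|.$$

*Proof.* Relations (1.5) and (1.7) are invariant under translations, so we may take $c=0$. With $\tilde x_n=x_n-v_n/\alpha_n$, they give

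$$\tilde x_{n+1}=(1-\beta_n-\tau_n)\tilde x_n+\beta_ny_n+\Big(\tau_n-\frac{\beta_n+\tau_n}{\alpha_n}\Big)v_n+\frac{1-\lambda_{n+1}}{\alpha_n}\,v_{n+1},$$

$$y_{n+1}=\kappa_n\tilde x_n+(1-\kappa_n)y_n+\frac{\kappa_n}{\alpha_n}\,v_n.$$

By (1.9), the three coefficients in front of $v_n$ or $v_{n+1}$ have moduli at most $2\tau_n$, $\frac15\tau_n$ and $\frac52\tau_n$. Thus $e_n=|\tilde x_n|+|y_n|$ satisfies

$$e_{n+1}\le\big(1-\tfrac{\tau_n}2\big)e_n+5\tau_n\max\{|v_n|,|v_{n+1}|\}.$$

Since $\sum_n\tau_n=\infty$, we get $\limsup e_n\le10\limsup|v_n|$. Finally, $|x_n|\le e_n+|v_n|$. □

## 4. Preliminary Estimates for General Inclusions

### 4.1. A bound on the residual

In the general case, the iterates may move away from $S$. We therefore compare the residual with a slowly fading maximum of the past distances. Given $q\in S$, set

$$X_0=\|x_0-q\|,\qquad X_{n+1}=\max\big\{\|x_{n+1}-q\|,\ \big(1-\tfrac{\gamma_n}2\big)X_n\big\}.$$

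Let $\delta_n=\sqrt{\gamma_n}$ if $b=0$, and $\delta_n=\gamma_n$ if $b=2$.

**Lemma 4.1.** *There is an absolute constant $C_*$ such that, for $n\ge0$,*

$$\|\xi_n\|\le C_*\delta_nX_n,\qquad X_{n+1}\le(1+21\gamma_n)X_n. \tag{4.1}$$

*For $b=2$, one can take $C_*=155$.*

### 4.2. Proof of Lemma 4.1

After a translation, we may assume that $q=0$. We use the following fact, which is immediate by induction for any $K\ge0$:

$$e_0\le2KX_0\ \text{ and }\ e_{n+1}\le(1-\gamma_n)e_n+K\gamma_nX_n\ \ (n\ge0)\quad\Longrightarrow\quad e_n\le2KX_n. \tag{4.2}$$

Set

$$u_n=y_n-x_n,\qquad m_n=\tau_n(v_n-x_n),\qquad \sigma_n=\beta_nu_n+m_n,\qquad w_n=\frac{v_n}{\alpha_{n-1}}-x_n.$$

Then $z_n=x_n+\sigma_n$, $\xi_n=\sigma_n-d_n$ and $w_0=0$.

**(b1) The extrapolation $\sigma_n$ is small.** If $b=2$, then $\gamma_n\le\kappa_n\le1$, and (1.7) gives $\|y_n\|\le2X_n$ by induction. So $\beta_n\|u_n\|\le6\gamma_nX_n$ for both values of $b$. Next,

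$$m_n=\gamma_n\lambda_nw_n+(\gamma_n\lambda_n-\tau_n)x_n,$$

$$w_{n+1}=\frac{v_n}{\alpha_n}-z_n=\lambda_n(1-\gamma_n)w_n-(1-\lambda_n+\gamma_n\lambda_n-\tau_n)x_n-\beta_nu_n.$$

By (1.9), both parentheses multiplying $x_n$ lie in $[0,\gamma_n]$. Therefore

$$\|m_n\|\le\gamma_n(\|w_n\|+\|x_n\|),\qquad \|w_{n+1}\|\le(1-\gamma_n)\|w_n\|+\gamma_n\|x_n\|+\beta_n\|u_n\|. \tag{4.3}$$

Now (4.2) with $K=7$ gives $\|w_n\|\le14X_n$, whence

$$\|\sigma_n\|\le\beta_n\|u_n\|+\|m_n\|\le21\gamma_nX_n. \tag{4.4}$$

Since $\|x_{n+1}\|\le\|z_n\|$, the second inequality in (4.1) follows. In particular, $X_{n+1}\le\frac{25}4X_n$.

**(b2) A recursion for the increments.** From (1.7) and (1.9),

$$u_{n+1}=u_n-\kappa_nu_n-d_n,\qquad \big(1+\tfrac{\tau_n}5\big)m_{n+1}=m_n+(\gamma_n-\tau_n)d_n-\gamma_n\sigma_n.$$

Substituting in $z_{n+1}-z_n=d_n+\sigma_{n+1}-\sigma_n$ yields

$$z_{n+1}-z_n=(1+\gamma_n-\tau_n-\beta_n)d_n-\kappa_n\beta_nu_n-\gamma_n\sigma_n-\Big((\beta_n-\beta_{n+1})u_{n+1}+\tfrac{\tau_n}5m_{n+1}\Big).$$

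We have $\kappa_n\le\frac52\gamma_n$ and $0\le\beta_n-\beta_{n+1}\le\frac{\tau_n}5\beta_{n+1}$. By (b1), the last three terms have norms at most $15$, $21$ and $\frac{105}4$ times $\gamma_n^2X_n$. As $T$ is nonexpansive,

$$\|d_{n+1}\|\le(1+\gamma_n-\tau_n-\beta_n)\|d_n\|+63\gamma_n^2X_n. \tag{4.5}$$

Also $\|d_0\|\le2X_0$, because $z_0=x_0$. The purpose of the anchoring term is to make the first factor in (4.5) smaller than $1-\gamma_n$.

**(b3) The case $b=2$.** By (4.5) and (1.9), the sequence $e_n=\|d_n\|/\gamma_n$ satisfies

$$e_{n+1}\le\big(1+\tfrac{\tau_n}5\big)\big((1-\gamma_n-\tau_n)e_n+63\gamma_nX_n\big)\le(1-\gamma_n)e_n+67\gamma_nX_n.$$

So $\|d_n\|\le134\gamma_nX_n$ by (4.2), and $\|\xi_n\|\le155\gamma_nX_n$ by (4.4).

**(b4) The case $b=0$.** Here $C_1,C_2,C_3$ denote absolute constants. Since $T$ is a composition of two firmly nonexpansive maps, $\|x_{n+1}\|^2\le\|z_n\|^2-\frac12\|\xi_n\|^2$. Using $\|\xi_n\|^2\ge\frac12\|d_n\|^2-\|\sigma_n\|^2$ and (4.4), we get

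$$\|x_{n+1}\|^2\le\|x_n\|^2-\tfrac14\|d_n\|^2+C_1\gamma_nX_n^2.$$

Next, square (4.5) by means of $(a+a')^2\le(1+\gamma_n)a^2+(1+\gamma_n^{-1})a'^2$. Since $(1+\frac{\tau_n}5)(1+\gamma_n-\tau_n)\le1+\gamma_n$ and $(1+\gamma_n)^3\le1+4\gamma_n$, this gives

$$\frac{\|d_{n+1}\|^2}{\gamma_{n+1}}\le\frac{\|d_n\|^2}{\gamma_n}+4\|d_n\|^2+C_2\gamma_n^2X_n^2.$$

Hence $W_n=\|d_n\|^2/\gamma_n+24\|x_n\|^2$ satisfies

$$W_{n+1}\le(1-2\gamma_n)W_n+C_3\gamma_nX_n^2,\qquad W_0\le40X_0^2.$$

We may assume $C_3\ge40$. Since $X_{n+1}^2\ge(1-\gamma_n)X_n^2$, induction gives $W_n\le C_3X_n^2$. Thus $\|d_n\|\le\sqrt{C_3\gamma_n}\,X_n$, and (4.4) completes the proof. □

## 5. Main Convergence Results

### 5.1. General coefficients

Let $V$ be the linear span of the range of $I-T$, and let $\Gamma_n=\sum_{k<n}\gamma_k$. By (1.9), $\Gamma_n\to\infty$.

**Theorem 5.1.** *Assume (1.2)–(1.3) and (CP), and let the sequences be generated by (1.5)–(1.8). Let $\delta_n=\sqrt{\gamma_n}$ if $b=0$, and $\delta_n=\gamma_n$ if $b=2$.*

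*(i) In the minimization case, $(x_n)$ converges weakly to a point of $S$, and*

$$\Theta(x_{n+1})-\min\Theta\le\frac{7\operatorname{dist}(z_{-1},S)^2}{2\mu\,\gamma_nt_n^2},\qquad \sum_nn^2\gamma_n\operatorname{dist}\big(0,\partial\Theta(x_{n+1})\big)^2<\infty. \tag{5.1}$$

*(ii) If $\operatorname{dom}A$ has finite diameter $D$, then for every $n\ge0$,*

$$\mu\operatorname{dist}\big(0,(A+B)x_{n+1}\big)\le\|z_n-Tz_n\|\le C_*D\,\delta_n. \tag{5.2}$$

*(iii) Suppose that $\gamma_n\to0$ and that, for some $q\in S$ and $\Lambda_0,\Lambda\ge0$,*

$$\|Tz-q\|\le\Lambda_0+\Lambda\|z-Tz\|\qquad\text{for all }z\in z_{-1}+V. \tag{5.3}$$

*Let $n_1$ be the first index with $4C_*\Lambda\delta_{n_1}\le1$. Then $\|z_n-Tz_n\|=O(\delta_n)$ and*

$$\|x_n-q\|\le\max\big\{2\Lambda_0,\ \|z_{-1}-q\|\exp\big(22\Gamma_{n_1}-\tfrac12\Gamma_n\big)\big\}. \tag{5.4}$$

*In particular, $x_n\to q$ strongly if $\Lambda_0=0$.*

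*Proof.* (i) Lemma 3.1 and (1.10) give (5.1). The lemma also shows that $(v_n)$ is bounded and that $E_n(q)$ converges for each $q\in S$. By Proposition 3.2, $(x_n)$ is bounded. Since $\gamma_nt_n^2\ge t_n\to\infty$ and $\Theta$ is weakly lower semi-continuous, the weak cluster points of $(x_n)$ lie in $S$.

Suppose that $q\ne q'$ are two such points. As $E_n(q)-E_n(q')$ converges, $\langle v_n,q-q'\rangle$ has a limit, which we write as $\langle c,q-q'\rangle$. Proposition 3.2, applied to the seminorm $|\langle\cdot,q-q'\rangle|$, shows that $\langle x_n,q-q'\rangle$ converges. Therefore $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, a contradiction.

(ii) Any $q\in S$ and all the $x_n$ belong to $\operatorname{dom}A$, so $X_n\le D$. Apply (4.1) and (1.10).

(iii) All the iterates lie in $z_{-1}+V$. For $n\ge n_1$, (5.3) and (4.1) give

$$\|x_{n+1}-q\|\le\Lambda_0+\tfrac14X_n\le\max\{2\Lambda_0,\tfrac12X_n\}.$$

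Hence $X_{n+1}\le\max\{2\Lambda_0,(1-\frac{\gamma_n}2)X_n\}$. For $n<n_1$, we have $X_{n+1}\le(1+21\gamma_n)X_n$. Since $X_0\le\|z_{-1}-q\|$, the right side of (5.4) bounds $X_n$. The bound on the residual then follows from (4.1). □

**Remark 5.2.** Condition (5.3) holds with $\Lambda_0=0$ when $A+B$ is strongly monotone, by (1.10). It also holds with $\Lambda_0=0$ when $\dim H<\infty$ and $T$ is affine. Indeed, $V$ is then the orthogonal complement of the direction of $S$. So $z_{-1}+V$ contains the projection $q$ of $z_{-1}$ onto $S$, and the linear part of $I-T$ is injective on $V$.

### 5.2. Particular coefficients

**Corollary 5.3.** *(i) Let $0<p\le1$ and*

$$\gamma_n=\tfrac14\,(1+n/20)^{-p}. \tag{5.5}$$

*Then both methods have function values $O(n^{p-2})$ in the minimization case. If $\operatorname{dom}A$ is bounded, the residual is $O(n^{-p/2})$ for CRIPGA and $O(n^{-p})$ for anchored CRIPGA.*

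*(ii) For every positive sequence $M_n\to\infty$, there is a choice of $(\gamma_n)$ with the following properties for both methods. The function values are $O(M_n/n^2)$ in the minimization case. The residual tends to zero whenever $\operatorname{dom}A$ is bounded. The iterates converge strongly to a solution on the problems of Remark 5.2.*

*Proof.* The sequence (5.5) satisfies (CP), which gives (i). For (ii), put $\epsilon_n=\min\{\frac14,\sup_{k\ge n}M_k^{-1}\}$, $\gamma_0=\frac14$ and $\gamma_{n+1}=\max\{\epsilon_{n+1},\gamma_nt_n/t_{n+1}\}$. Then (CP) holds, and $\gamma_n\ge1/M_n$ for large $n$. If $(\gamma_n)$ had a positive limit, $t_n\gamma_n$ would be eventually constant, which is impossible. So $\gamma_n\to0$, and Theorem 5.1 applies. □

## 6. Optimality of the Rates

### 6.1. Lower bounds for fixed-step methods

As in [10], a *fixed-step method* is given by real numbers $h_{n,k}$ that do not depend on the problem. From a point $z_0$, it generates

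$$z_n=z_0-\sum_{k<n}h_{n,k}(z_k-Tz_k),\qquad x_{n+1}=Tz_n.$$

Up to a shift of the index, (1.5)–(1.8) has this form.

All our test problems have $B=0$. Let $H=\mathbb C\simeq\mathbb R^2$, and let $\mu A$ be the multiplication by $\zeta$, where $\operatorname{Re}\zeta\ge0$. Then, for $n\ge1$,

$$x_n=r_n(\zeta)z_0,\qquad r_n(\zeta)=\pi_n\Big(\frac1{1+\zeta}\Big),$$

where $\pi_n$ is a real polynomial of degree at most $n$ with $\pi_n(1)=1$ and $\pi_n(0)=0$. We call the case $\zeta=i\omega$, with $\omega\in\mathbb R$, the *rotation of speed $\omega$*.

The case $\zeta>0$ is the minimization of $\zeta|x|^2/(2\mu)$. Hence any guarantee $\Theta(x_n)-\min\Theta\le c_n\operatorname{dist}(z_0,S)^2/(2\mu)$ requires $c_n\ge F_n$, where

$$F_n:=\sup_{\zeta>0}\zeta\,r_n(\zeta)^2\in(0,\infty).$$

Similarly, let $R_n$ be the least constant such that $|z_{n-1}-x_n|\le R_n\operatorname{diam}(\operatorname{dom}A)$ for all planar problems with $B=0$, bounded domain and $z_0\in\operatorname{dom}A$.

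**Theorem 6.1.** *Every fixed-step method has the following properties.*

*(i) Let $(\gamma_n)$ satisfy (CP) and tend to zero. Suppose that*

$$K:=\limsup_n R_n/\gamma_n\qquad\text{and}\qquad K':=\limsup_n n^2\gamma_nF_n$$

*are finite. Then $K'>0$. If moreover $n\gamma_n\to\infty$, then $KK'\ge2^{-18}$.*

*(ii) Let $\frac1n\le\omega_0\le\frac1{32}$. If $|x_n|\le|z_0|$ on every rotation of speed $|\omega|\ge\omega_0$, then $F_n\ge2^{-17}/(n^2\omega_0)$.*

*(iii) If $(x_n)$ is bounded on each rotation, then $n^2F_n\to\infty$.*

*(iv) If $(x_n)$ is bounded for every linear maximally monotone $A$ on $\ell^2$ and every starting point, then $\inf_n nF_n>0$.*

Part (i), applied to (5.5), and Theorem 5.1 with $b=2$ give the exact trade-off between the exponents.

**Corollary 6.2.** *Let $0<p\le1$ and $s>0$. There is a fixed-step method with worst-case residuals $O(n^{-p})$ on inclusions with bounded domain and worst-case values $O(n^{-s})$ in the minimization case if and only if $s+p\le2$.*

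**Remark 6.3.**

(r1) Part (i) uses the residual bound at all large indices of a single run. We do not claim it for a method that is designed for one horizon and judged only at its last step. Parts (ii)–(iv) remain true, with the same proofs, when each $x_n$ comes from a different $n$-step method. Methods with adaptive coefficients are not covered.

(r2) Anchored CRIPGA with (5.5) and $0<p<1$ also attains the order in (ii). On the rotations with $|\omega|\ge\omega_0$, condition (5.3) holds with $\Lambda_0=0$ and $\Lambda=1/\omega_0$. Take $\omega_0=K_pn^{-p}$, with $K_p$ large enough in terms of $p$. Since $\Gamma_n/n^{1-p}$ has a positive limit, we have $44\Gamma_{n_1}\le\Gamma_n$ for large $n$. Then (5.4) gives $|x_n|\le|z_{-1}|$, while the values are $O(1/(n^2\omega_0))$.

(r3) Part (iii) applies to CRIPGA with any parameters covered by [19, Theorem 5.1], when its three initial points coincide. Consider $g(x)=\sum_j\zeta_jx_j^2/(2\mu)$ on $\ell^2$, with $(\zeta_j)$ dense in $(0,\infty)$. The rate proved in [19] and the Banach–Steinhaus theorem give $F_n=O(n^{-2})$. So each of these methods is unbounded on some planar rotation.

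### 6.2. Proof of Theorem 6.1

Since $r_n(0)=1$ and $r_n(\infty)=0$, we can define

$$G_n=\max_{\omega\in\mathbb R}\log|r_n(i\omega)|\ge0,\qquad G_0=0.$$

**(A1) Acceleration forces growth on rotations.**

**Lemma 6.4.** *For $n\ge1$,*

$$F_n\ge\frac{2^{-11}}{n(G_n+2)}. \tag{6.1}$$

*If $0<\omega_0\le\frac1{32}$ and the maximum defining $G_n$ is attained in $[-\omega_0,\omega_0]$, then*

$$G_n\le48n\omega_0+2\log\big(1+\sqrt{F_n/\omega_0}\big). \tag{6.2}$$

*Proof.* We drop the index $n$ from $r,\pi,F,G$. Apply the maximum principle to $r$ in the right half-plane, and to $r(\zeta)\big(\frac{1+\zeta}{1-\zeta}\big)^n$ in the left half-plane. Both functions are bounded and holomorphic there, and have modulus at most $e^G$ on the imaginary axis. Since $\log\frac{1+\rho}{1-\rho}\le3\rho$ for $0<\rho\le\frac12$, we obtain

$$\log|r(\zeta)|\le G+3n\rho\qquad\text{for }|\zeta|\le\rho\le\tfrac12.$$

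Now consider

$$\psi(s)=\frac{s}{s+\sqrt F}\;r(-s^2)$$

on the half-disc $\{|s|\le\sqrt\rho,\ \operatorname{Re}s\ge0\}$. On the diameter, $|\psi|\le1$ by the definition of $F$. On the arc, $\log|\psi|\le G+3n\rho$.

The harmonic measure of the arc is $h(s)=\frac4\pi\operatorname{Re}\arctan(s/\sqrt\rho)$, and $h(s)\le2|s|/\sqrt\rho$ for $|s|\le\frac12\sqrt\rho$. The two-constants theorem [17] gives $\log|\psi|\le(G+3n\rho)h$. Every $\zeta$ can be written as $-s^2$ with $\operatorname{Re}s\ge0$. Applying this on the circle $|\zeta|=\epsilon$ and using the maximum principle, we find

$$\max_{|\zeta|\le\epsilon}\log|r(\zeta)|\le\log\big(1+\sqrt{F/\epsilon}\big)+2(G+3n\rho)\sqrt{\epsilon/\rho}\qquad\big(0<4\epsilon\le\rho\le\tfrac12\big). \tag{6.3}$$

For (6.2), take $\epsilon=\omega_0$ and $\rho=16\omega_0$. The left side of (6.3) is at least $G$, and the last term equals $\frac12G+24n\omega_0$.

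For (6.1), suppose first that $G+2\le n/2$, and take

$$\rho=\frac{G+2}n,\qquad \epsilon=\frac1{16n(G+2)}.$$

We may assume $F\le\epsilon$, since otherwise (6.1) holds. Then (6.3) gives $|r|\le2e^2<15$ on the disc $|\zeta|\le\epsilon$. By the Schwarz lemma, $|r(\zeta)-1|\le16|\zeta|/\epsilon$ there. Thus $r(\epsilon/32)\ge\frac12$ and $F\ge\epsilon/128$, which is (6.1).

Suppose next that $G+2>n/2$. The polynomial $P(u)=u\,\pi_n(1-u)^2$ satisfies $P'(0)=1$. Substituting $u=\zeta/(1+\zeta)$ shows that $|P|\le F$ on $[0,1]$. Markov's inequality on this interval, $\max|P'|\le2(\deg P)^2\max|P|$, yields $F\ge1/(18n^2)\ge1/(36n(G+2))$. □

**(A2) Growth is detected on a bounded domain.**

**Lemma 6.5.** *Suppose that, on the rotation of speed $\omega$, we have $z_0\ne0$ and $|x_n|\ge\max\{|z_0|,|x_1|,\dots,|x_{n-1}|\}$. Then $|\omega|\le2R_n$.*

*Proof.* Let $\Delta$ be the closed disc with center 0 and radius $|x_n|$, and let $N_\Delta$ be its normal cone operator. The operator $A=\mu^{-1}i\omega+N_\Delta$ is maximally monotone, has domain $\Delta$ and vanishes at 0. Its resolvent maps $z$ to $z/(1+i\omega)$ whenever the latter point lies in $\Delta$. By induction, $x_1,\dots,x_n$ are the same for this problem as for the rotation. Finally, $|z_{n-1}-x_n|=|\omega||x_n|=\frac12|\omega|\operatorname{diam}\Delta$. □

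**(A3) Proof of the four statements.**

*(i)* Fix $K_1>K$, and consider a large $n$ for which $G_n>\max_{k<n}G_k$. Any speed $\omega$ at which $G_n$ is attained satisfies the hypothesis of Lemma 6.5. Hence

$$|\omega|\le\omega_0:=2K_1\gamma_n\le\tfrac1{32}.$$

The sequence $n\gamma_n=\alpha_n\,n/t_n$ is non-decreasing. As $K'<\infty$, the ratio $F_n/\omega_0=O((n\gamma_n)^{-2})$ is bounded. So (6.2) gives

$$G_n\le96K_1n\gamma_n+C_0,$$

with $C_0$ independent of $n$. Enlarge $C_0$ to cover the finitely many small indices. The bound then holds for every $n$ by induction, since its right side is non-decreasing and $G_n\le\max_{k<n}G_k$ at the remaining indices. By (6.1),

$$n^2\gamma_nF_n\ge\frac{2^{-11}\,n\gamma_n}{96K_1n\gamma_n+C_0+2}.$$

Thus $K'>0$. If $n\gamma_n\to\infty$, we get $K_1K'\ge2^{-11}/96>2^{-18}$, and we let $K_1$ decrease to $K$.

*(ii)* If $F_n\ge\omega_0$, the claim follows from $n\omega_0\ge1$. Suppose that $F_n<\omega_0$. Since $r_n(0)=1$, the hypothesis implies that $G_n$ is attained in $[-\omega_0,\omega_0]$. Then (6.2) gives $G_n+2\le52n\omega_0$, and (6.1) concludes.

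*(iii)* Let $P_n(u)=\pi_n(\frac{1+u}2)$, so that $r_n(\zeta)=P_n\big(\frac{1-\zeta}{1+\zeta}\big)$. The polynomials $P_n$ are pointwise bounded on the unit circle, where their maximum moduli are $e^{G_n}$.

Fix $\rho\in(0,1)$. Choose $M\ge1$ such that $\sup_n|P_n|\le M$ outside a subset of the circle of normalized measure at most $(1-\rho)/4$. The function $\log|P_n|$ is subharmonic, and the Poisson kernel at radius $\rho$ is at most $2/(1-\rho)$. Hence

$$\log|P_n(u)|\le\log M+\tfrac12G_n\qquad\text{for }|u|=\rho.$$

The maximum principle for $u^{-n}P_n(u)$ on $|u|\ge\rho$ now gives

$$G_n\le\log M+\tfrac12G_n+n\log(1/\rho).$$

As $\rho$ is arbitrary, $G_n=o(n)$. By (6.1), $n^2F_n\to\infty$.

*(iv)* Regard $\ell^2(\mathbb Q;\mathbb C)$ as a real Hilbert space, and let $\mu A$ multiply the coordinate of index $\omega$ by $i\omega$, on its natural domain. This operator is maximally monotone, and the linear map $z_0\mapsto x_n$ has norm $e^{G_n}$. The Banach–Steinhaus theorem shows that $(G_n)$ is bounded, and (6.1) concludes. □

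### 6.3. The square root is exact for CRIPGA

Our last result shows that the anchoring term cannot be dropped. It applies to (5.5) for every $0<p<1$.

**Proposition 6.6.** *Let $b=0$. Assume (CP), $\gamma_n\to0$ and $n\gamma_n/\log n\to\infty$. For every large $N$, there are a planar problem whose domain has finite diameter $D>0$, a starting point in this domain, and an index $k\in(N/2,N]$ such that*

$$\|z_{k-1}-x_k\|\ge\tfrac1{13}\sqrt{\gamma_{k-1}}\,D.$$

*Proof.* Consider the rotation of speed $\omega=\sqrt{\gamma_N/20}$, with $z_{-1}=1+i\omega$ and hence $x_0=1$. Write $1+i\omega=\ell e^{2i\phi}$, where $\ell>1$ and $0<\phi<\pi/4$. Then $\omega\cos\phi=(1+\ell)\sin\phi$. By Proposition 2.1, for $n\ge1$,

$$z_n=\ell e^{2i\phi}x_{n+1}=(1+\theta_n+i\omega\eta_n)x_n-\theta_nx_{n-1}.$$

Therefore $Q_n:=-\operatorname{Im}(e^{-i\phi}z_n\overline{x_n})/\sin\phi$ satisfies $Q_0=1$ and

$$Q_n=\frac{\theta_n}\ell\,Q_{n-1}+\big(1+\theta_n-(1+\ell)\eta_n\big)|x_n|^2.$$

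Let $1\le n\le N$. We have $\ell-1\le\omega^2/2\le\gamma_n/40$, while (2.1) and (1.9) give

$$1+\theta_n-2\eta_n=\big(2\alpha_{n-1}-\tfrac45\big)\tau_n\ge\tfrac65\lambda_n\gamma_n\ge1.14\,\gamma_n.$$

Consequently,

$$Q_n\ge\frac{\theta_n}\ell\,Q_{n-1}+\gamma_n|x_n|^2,\qquad \frac{\theta_n}\ell\ge1-\tfrac54\gamma_n\ge\tfrac23. \tag{6.4}$$

In particular, $Q_n>0$. From (4.3) and Young's inequality,

$$|w_{n+1}|^2\le\big(1+\tfrac{\gamma_n}3\big)(1-\gamma_n)^2|w_n|^2+(\gamma_n^2+3\gamma_n)|x_n|^2\le\big(1-\tfrac32\gamma_n\big)|w_n|^2+4\gamma_n|x_n|^2.$$

Since $w_1=0$, comparison with (6.4) shows by induction that $|w_n|^2\le4Q_{n-1}\le6Q_n$.

Now let $N/2<n\le N$. Since $\sin\phi$ is of order $\sqrt{\gamma_N}$, we have $\gamma_n\le2\gamma_N\le\sin\phi$ for large $N$. Using $z_n=x_n+m_n$ and (4.3), we get

$$Q_n\le|x_n|^2+\frac{|m_n||x_n|}{\sin\phi}\le2|x_n|^2+|w_n||x_n|\le5|x_n|^2+\tfrac12Q_n.$$

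Thus $Q_n\le10|x_n|^2$, and (6.4) improves to $Q_n\ge e^{\gamma_N/10}(\theta_n/\ell)Q_{n-1}$ for these $n$.

For $0\le j\le N/2$, we have $Q_j\ge\gamma_N|x_j|^2$. Moreover, $\ell^{-N}\ge e^{-N\gamma_N/40}$ and $\prod_{n=1}^N\theta_n=\prod_{a=15}^{20}\frac a{N+a}\ge(N+1)^{-6}$. It follows that

$$10|x_N|^2\ge Q_N\ge\gamma_N(N+1)^{-6}e^{N\gamma_N/40}\max_{0\le j\le N/2}|x_j|^2.$$

The factor on the right tends to infinity. So, for large $N$, the maximum of $|z_{-1}|,|x_0|,\dots,|x_N|$ is attained at some $x_k$ with $k>N/2$. The construction of Lemma 6.5 then gives a problem for which $|z_{k-1}-x_k|=\omega D/2$. Since $\gamma_{k-1}\le2\gamma_N$, this is at least $\sqrt{\gamma_{k-1}/160}\,D$. □
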